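# A method with space dilation for Lipschitz functions and the cost of a descent step

Claude

*Autonomous unpublished manuscript*

A randomized algorithm is given for finding a $(\delta,\varepsilon)$-stationary point, in the sense of Goldstein, of an $L$-Lipschitz function on $R^n$ that is bounded below. For $L/\varepsilon\ge\sqrt n$ it spends, in expectation, $O(\sqrt n\,(L/\varepsilon)\ln(2L/\varepsilon))$ evaluations on each decrease of order $\delta\varepsilon$, and it stores $O(n)$ real numbers. Up to logarithms, this improves the cutting plane estimate by the factor $\sqrt n$. For large $n$, $\sqrt n\le L/\varepsilon\le n^{3/2}$ and initial gap $5\delta\varepsilon$, every randomized method is shown to need as many evaluations, up to logarithmic factors, even with exact function values and unlimited storage.

## 1. Introduction

We consider the problem

$$\min_{x\in R^n}f(x),\tag{1}$$

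with a starting point $x^0$, under the sole assumptions

$$|f(x)-f(y)|\le L\|x-y\|,\qquad f(x^0)-\inf f\le\Delta .\tag{2}$$

The function may be nonconvex and nondifferentiable. Let $\partial f$ be the Clarke subdifferential and, following Goldstein [5], put

$$\partial f(x,\delta)=\operatorname{conv}\bigcup\{\partial f(y):\|y-x\|\le\delta\}.$$

A point $x$ is *$(\delta,\varepsilon)$-stationary* if this set contains a vector of norm at most $\varepsilon$. We write $\kappa=L/\varepsilon$.

Descent methods such as those of Wolfe [15] and Mifflin [9] collect subgradients near the current point until $f$ drops or a convex combination of them becomes short. For convex $f$, Pham Trong Quat [11] showed that this inner process needs no auxiliary problem. One vector suffices, updated by Shor's operator of space dilation [12],

$$R_\alpha(\xi)v=v+(\alpha-1)\langle v,\xi\rangle\xi,\qquad\|\xi\|=1 .$$

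There, convexity lets a line search produce a subgradient that rules out a failed direction. For a Lipschitz function such subgradients can be rare. We ask how short the inner process can then be made, and whether anything is lost by storing only a few vectors.

The known estimates are products of $1+\Delta/(\delta\varepsilon)$, the order of the number of descent steps, and the cost of one step. We omit logarithmic factors in describing them. Zhang et al. [16] obtained the cost $\kappa^2$, and their assumptions on the oracle were removed in [3], [13]. Kornowski [7] proved that the resulting estimate is optimal when the dimension is unrestricted. In low dimension, the cutting plane method of Davis et al. [3] has the cost $n\kappa$, and the cost $n$ for weakly convex functions. All these methods are randomized; see [4], [6] for the obstacles to deterministic ones.

We prove two results.

* For $\kappa\ge\sqrt n$, a descent step can be made with $O(\sqrt n\,\kappa\ln2\kappa)$ expected evaluations and $O(n)$ storage (Theorem 1).
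* For $\kappa\ge\sqrt n$, large $n$ and $\Delta=5\delta\varepsilon$, every randomized method needs $\min\{\sqrt n\,\kappa,n^2\}$ evaluations, up to logarithms (Theorem 2).

Thus for $\sqrt n\le\kappa\le n^{3/2}$ the cost of a step is $\sqrt n\,\kappa$ up to logarithms, and storing matrices or cutting planes cannot reduce its order further. In particular, the estimate for weakly convex functions does not extend to Lipschitz functions. We do not settle the range $\kappa>n^{3/2}$, nor whether work can be shared between steps when $\Delta$ is much larger than $\delta\varepsilon$.

Our algorithm moves along a random direction and dilates that direction along each new gradient, with a coefficient of either sign. The coefficient is chosen so that a Gibbs measure is almost preserved. This principle comes from the bouncy particle sampler [2]; conservative dynamics for convex minimization are studied in [14]. Exponential step lengths and identity (7) below were used by Zhang and Cutkosky [17]. The lower bound starts from a maximum of linear functions, as in [10], and Lemma 6 is related to the information estimates in [1]. Its main new element is a random staircase that conceals gradients even from exact line searches.

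Section 2 describes the algorithm and Section 3 estimates its work. Section 4 constructs the worst-case example.

## 2. Algorithm

Assume $\kappa\ge\sqrt n$. Let $N\ge3$ be the least integer such that

$$N\ge6000\,\kappa\sqrt n\,\ln N,\tag{3}$$

and put

$$r=\sqrt{2\ln N},\qquad B=n\ln N,\qquad h=\frac{\delta}{60N\sqrt B},\qquad\sigma=4rLhB .$$

By minimality, $N\le6001\kappa\sqrt n\ln N$. Hence $N=O(\sqrt n\,\kappa\ln2\kappa)$ and

$$r\ge4,\qquad B\ge8n,\qquad N\ge6000B,\qquad\sigma\ge10^{-5}\delta\varepsilon .\tag{4}$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use exact arithmetic, including the solution of the scalar equation (5), and all random draws are independent. Given $x^k$, the inner process is as follows.

STEP 0: Draw standard normal vectors $y_1,v_1\in R^n$. Set $s=0$, $\Lambda=0$, $i=1$.

STEP 1: Set $x_{k,i}=x^k+hy_i$. If $f(x_{k,i})\le f(x^k)-\sigma$, set $x^{k+1}=x_{k,i}$ and begin the next inner process. Otherwise compute $g_i=\nabla f(x_{k,i})$. If $g_i=0$, stop and return $x_{k,i}$.

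STEP 2: (Dilation). Set

$$\xi_i=g_i/\|g_i\|,\qquad a_i=\|g_i\|/(4rL),\qquad u_i=\langle v_i,\xi_i\rangle .$$

If $u_i<r$, find $u_i'\le u_i$ from

$$\Phi(u_i')+a_i\varphi(u_i')=\Phi(u_i).\tag{5}$$

If $u_i\ge r$, set $u_i'=-|Z|$ with $Z$ standard normal. Put $v_{i+1}=v_i-(u_i-u_i')\xi_i$. This is $R_\alpha(\xi_i)v_i$ with $\alpha=u_i'/u_i$.

STEP 3: (Aggregation). Set $\lambda_i=(u_i-u_i')/a_i$. Replace $s$ by $(\Lambda s+\lambda_ig_i)/(\Lambda+\lambda_i)$, and then $\Lambda$ by $\Lambda+\lambda_i$.

STEP 4: If $i<N$, draw an exponential variable $\tau_i$ of mean 1, set $y_{i+1}=y_i+\tau_iv_{i+1}$, and return to Step 1 with $i+1$ in place of $i$.

STEP 5: If $\|s\|\le\varepsilon$ and $h\max_{j\le N}\|y_j\|\le\delta$, stop and return $x^k$. Otherwise set $x^{k+1}=x^k$ and begin the next inner process.

Only the current vectors and a few scalars are kept.

**LEMMA 1.** *Let $0<a\le1/(4r)$. For $u<r$, equation (5) has exactly one root $u'\le u$, and $|u'|\le|u|+1$. In both cases of Step 2 the weight $\lambda=(u-u')/a$ is positive, and $\lambda\ge1/2$ if $au\ge-1$.*

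Proof. If $u\ge r$, then $\lambda\ge r/a$. Let $u<r$. The function $\Phi(t)+a\varphi(t)$ has derivative $(1-at)\varphi(t)>0$ for $t\le r$. It vanishes at $-\infty$ and exceeds $\Phi(u)$ at $u$. So the root exists, is unique, and is less than $u$.

The inequalities $u'\le-1$ and $u-u'\ge1$ cannot both hold, since they give $\Phi(u)-\Phi(u')\ge\varphi(u')$. Hence $|u'|\le|u|+1$.

Suppose that $au\ge-1$ and $u-u'<a/2$. Then $-u'\le1/a+a/2$, so on $[u',u]$

$$\varphi(t)\le\varphi(u')\exp(1/2+a^2/4)<2\varphi(u').$$

This gives $\Phi(u)-\Phi(u')<a\varphi(u')$, contrary to (5). ■

Fix $x^k$ and define

$$F(y)=\max\Big\{-B,\ \frac{f(x^k+hy)-f(x^k)}{4rLh}\Big\}.$$

Then $F(0)=0$, and $F$ has Lipschitz constant $1/(4r)$. We study the *unstopped process*, in which the updates of $y_i$ and $v_i$ are applied for all $i$, with $a_i=\|\nabla F(y_i)\|$ and $a_i\xi_i=\nabla F(y_i)$. If $a_i=0$, we take a fixed unit vector as $\xi_i$. This process coincides with the inner process until the latter ends.

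By induction, $(y_i,v_i)$ has a density $q_i$ and $(y_i,v_{i+1})$ has a density $p_i$, both with finite second moments. In particular, the required gradients exist almost surely, by Rademacher's theorem.

Write $H(p\,|\,\pi)=\int p\ln(p/\pi)$, without requiring $\pi$ to have mass one, and put

$$\pi(y,v)=(2\pi)^{-n/2}e^{-F(y)-\|v\|^2/2},\qquad\theta=1-\Phi(r)\le\frac1{2N},$$

$$A_i=E\,[a_iu_i1_{u_i\ge r}],\qquad Q_i=\Pr(u_i\ge r).$$

Regard $a,\xi,u$ as functions of $(y,v)$. Let $r'\le r$ be the root of (5) corresponding to $u=r$, and set

$$\rho(y,v)=(1-au)1_{u<r'}+2\theta\,1_{u<0}.$$

**LEMMA 2.** $H(p_i\,|\,\rho\pi)\le H(q_i\,|\,\pi)-2A_i+Q_i$.

Proof. Fix $y$ and the component of $v$ orthogonal to $\xi$. On the remaining line, $\pi$ is a constant multiple of $\varphi(u)$. The constant can be ignored, because Step 2 preserves the mass on this line. Let $c(u)$ be the restriction of $q_i$, and let $M=\int_r^\infty c$.

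On $u<r$, the map $u\mapsto u'$ is a smooth increasing bijection onto $(-\infty,r')$. It carries $c\,1_{u<r}$ to some function $c_1$. Differentiation of (5) shows that it carries $\varphi1_{u<r}$ to $m_1=(1-au)\varphi1_{u<r'}$. Therefore

$$H(c_1|m_1)=\int_{-\infty}^rc\ln(c/\varphi).$$

The remaining mass becomes $c_2=(M/\theta)m_2$, where $m_2=2\theta\varphi1_{u<0}$. Thus $H(c_2|m_2)=M\ln(M/\theta)$.

The excess over $r$ of a standard normal variable conditioned to exceed $r$ is stochastically smaller than an exponential variable of rate $r$. Since $a\le1/(4r)$,

$$\int_r^\infty\varphi(u)e^{2au-1}du\le\frac{\theta e^{-1/2}}{1-1/(2r^2)}\le\theta .$$

Jensen's inequality now gives

$$M\ln(M/\theta)\le\int_r^\infty c\ln(c/\varphi)-\int_r^\infty(2au-1)c .$$

Finally, $m_1+m_2=\rho\varphi$, and $H(c_1+c_2|m_1+m_2)\le H(c_1|m_1)+H(c_2|m_2)$ by the log-sum inequality. Integration over the fixed variables proves the lemma. ■

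**LEMMA 3.** *We have*

$$H(q_{i+1}|\pi)\le H(p_i|\rho\pi)+A_{i+1}-Q_{i+1}+2\theta,\tag{6}$$

$$E\,F(y_{i+1})-E\,F(y_i)=E\,[a_{i+1}u_{i+1}].\tag{7}$$

Proof. For almost every $(y,v)$, integration by parts gives

$$\int_0^\infty e^{-t}[F(y+tv)-F(y)]\,dt=\int_0^\infty e^{-t}\langle\nabla F(y+tv),v\rangle\,dt .$$

This proves (7).

Write $p=p_i$ and $q=q_{i+1}$, so that $q(y,v)=\int_0^\infty e^{-t}p(y-tv,v)\,dt$. We may assume inductively that $H(q_i|\pi)<\infty$. Lemma 2 and the finite second moments then make $p\ln p$ integrable. By Jensen's inequality $q\ln q$ is also integrable. The positive part of $p\ln q$ is integrable because $p\ln q\le p\ln p+q-p$.

Along almost every line $t\mapsto(y+tv,v)$, the function $q$ is absolutely continuous, tends to zero at both ends and satisfies $dq/dt=p-q$. On the interval where $q>0$, the function $(p-q)\ln q$ is the derivative of $q\ln q-q$, and outside this interval $p=0$ almost everywhere. Consequently $\int p\ln q=\int q\ln q$.

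The law of $v$ is the same under $p$ and $q$. Using (7) and $\ln t\le t-1$, we obtain

$$\begin{aligned}H(q|\pi)&=\int p\ln(q/\pi)+E_q[au]\\&=H(p|\rho\pi)+\int p\ln(q\rho/p)+E_q[au]\\&\le H(p|\rho\pi)+E_q[\rho-1+au].\end{aligned}$$

Since $au-1<0$ for $u<r$, we have $\rho-1+au\le2\theta+(au-1)1_{u\ge r}$. This proves (6). ■

The next lemma says that $N$ dilations enlarge the direction vector only by a logarithmic factor.

**LEMMA 4.** *Let $V=\max_{i\le N+1}E\|v_i\|^2$. Then $V\le24B$ and $\sum_{i\le N}A_i\le5B$.*

Proof. Put $H_i=H(q_i|\pi)-2A_i+Q_i$. Lemmas 2 and 3 give $H_{i+1}\le H_i-A_{i+1}+2\theta$. Also $H_1+A_1\le EF(y_1)+1\le n+1$. Hence

$$H_i+\sum_{j\le i}A_j\le3n,\qquad i\le N+1 .\tag{8}$$

The relative entropy of $q_i$ with respect to the centered normal law with covariance $\operatorname{diag}(81N^2I,\,2I)$ is nonnegative. Together with $F\ge-B$, this gives

$$H(q_i|\pi)\ge\frac14E\|v_i\|^2-\frac{E\|y_i\|^2}{162N^2}-2B-4n .$$

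By Minkowski's inequality and $V\ge n$, we have $E\|y_i\|^2\le(\sqrt n+N\sqrt{2V})^2\le9N^2V$. Moreover $2A_i\le E\|v_i\|/8\le(E\|v_i\|^2+1)/16$. Substitution in (8) yields

$$\frac3{16}E\|v_i\|^2-\frac V{16}+\sum_{j\le i}A_j\le2B+8n\le3B .$$

At an index attaining $V$ we get $V\le24B$. The choice $i=N$ then gives the second assertion. ■

## 3. Convergence of the algorithm

**THEOREM 1.** *Let (2) hold and let $\kappa=L/\varepsilon\ge\sqrt n$. With probability one the algorithm stops at a $(\delta,\varepsilon)$-stationary point. The expected number of evaluations of $f$ and $\nabla f$ is*

$$O\Big(\Big(1+\frac\Delta{\delta\varepsilon}\Big)\sqrt n\,\kappa\ln2\kappa\Big).$$

Proof. By Lemma 1, $s$ is a convex combination of the collected gradients. So every returned point is $(\delta,\varepsilon)$-stationary.

We show that, whatever $x^k$ is, the inner process stops the algorithm or decreases $f$ by at least $\sigma$ with probability at least $1/2$. In the unstopped process, let $\nu$ be the number of indices $i\le N$ with $a_iu_i\ge-1$. Since $E[a_1u_1]=0$, identity (7) gives

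$$\sum_{i\le N}E[a_iu_i]=EF(y_N)-EF(y_1)\ge-2B .$$

If $u_i<r$, then $a_iu_i\le1/4$. Lemma 4 therefore implies

$$-2B\le-(N-E\nu)+\tfrac14E\nu+5B .$$

By (4), $E\nu\ge3N/4$. Since $\nu\le N$, it follows that $\Pr(\nu\ge N/4)\ge2/3$.

Lemma 4 also gives

$$E\max_{i\le N}\|y_i\|\le N\sqrt V\le5N\sqrt B,\qquad E\|v_1-v_{N+1}\|\le10\sqrt B .$$

By Markov's inequality, the three inequalities

$$\nu\ge N/4,\qquad h\max_{i\le N}\|y_i\|\le\delta,\qquad\|v_1-v_{N+1}\|\le120\sqrt B\tag{9}$$

hold together with probability at least $2/3-1/12-1/12=1/2$.

Suppose that (9) holds and that the inner process reaches Step 5. Then $\Lambda\ge N/8$ by Lemma 1. Since $v_i-v_{i+1}=\lambda_ig_i/(4rL)$, condition (3) yields

$$\|s\|=\frac{4rL\|v_1-v_{N+1}\|}\Lambda\le\frac{3840\sqrt2\,L\sqrt n\ln N}N\le\varepsilon .$$

So the algorithm stops, as claimed.

By (2) and (4), at most $10^5\Delta/(\delta\varepsilon)$ decreases are possible. The expected number of inner processes is therefore at most $2+2\cdot10^5\Delta/(\delta\varepsilon)$, and each uses at most $N$ evaluations. ■

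## 4. Example

We now construct functions on which no method is much faster. A method may choose its trial points at random and use all past information. One *evaluation* reveals the germ of $f$ at the trial point, including the exact value, all directional derivatives and the whole subdifferential. Piecewise linear functions are understood to have locally finitely many pieces.

**THEOREM 2.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\delta>0$ and $\kappa=L/\varepsilon\ge\sqrt n$. For every randomized method using at most*

$$T\le c\min\Big\{\frac{\sqrt n\,\kappa}{(\ln n)^{3/2}},\ \frac{n^2}{(\ln n)^3}\Big\}\tag{10}$$

*evaluations, there is a piecewise linear $f$ satisfying (2) with $x^0=0$ and $\Delta=5\delta\varepsilon$, on which the output fails to be $(\delta,\varepsilon)$-stationary with probability at least $2/3$.*

The construction begins with a function of one variable. Given a nondecreasing $\Gamma:R\to R$, a *probing procedure* adaptively chooses at most $T$ pairs $(u,t)$, where $t=-\infty$ is allowed. If $\Gamma(u)<t$, it is told only this. Otherwise it *reads* the exact value $\Gamma(u)$. A reading is a *hit* if $\Gamma$ is not locally constant at $u$. The procedure ends at its first hit.

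**LEMMA 5.** *Let $P\ge2$ and $T\ge1$ be integers, and let $0<\eta<1$. There is a random nondecreasing, piecewise linear, $2P$-Lipschitz function $\Gamma$ with $|\Gamma(u)-u|\le\eta$ such that every probing procedure satisfies*

$$\Pr(\text{hit})\le\frac2P\,E[\text{number of readings}]+\eta .$$

*Almost surely, two independent copies of $\Gamma$ have no flat pieces at the same height.*

Proof. We shall choose a large integer $K$, and then a small $\gamma\in(0,1/(6P))$. Put $l_j=\eta\gamma^{2j}$. For $j=1,\dots,K$, let $M_j$ interpolate linearly between independent values, uniform on $[0,l_j/(2K)]$, placed at the integer multiples of $l_j$. The function $G(u)=u+\sum_jM_j(u)$ has slopes in $[1/2,3/2]$.

Independently choose $J$ uniformly in $\{1,\dots,K\}$, and put $l=l_J$. Divide every interval $[k\gamma l,(k+1)\gamma l]$, with $k$ an integer, into $P$ equal slots. Select one slot in each interval, uniformly and independently. Let $S$ be continuous with $S(0)=0$, with slope $P$ on the selected slots and slope zero elsewhere. Then $|S(u)-u|\le\gamma l$.

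Set $\Gamma=G\circ S$. The asserted bounds on $\Gamma$ follow at once. Its flat pieces have heights $G(k\gamma l)$, each with a continuous law, which proves the last assertion.

It suffices to treat deterministic procedures. Call a chosen point a *leader* unless it lies within $\gamma^2l$ of an earlier leader; in that case attach it to the first such leader. Consider two auxiliary games, neither of which ends at a hit. In game I, $\Gamma(u)$ is replaced in every answer by the value of $\Gamma$ at the leader of $u$. In game II it is replaced by the value of $G$ at that leader. We exclude three events.

(a) *In game II, some point lies at a distance in $(l_{J+1},4l_J]$ from an earlier leader.* Given $G$, the game depends on $J$ only through the pattern of attachments, and there are at most $T^T$ patterns. So at most $T^{T+2}$ distances can occur. Each belongs to $(l_{j+1},4l_j]$ for at most two indices $j$. The probability of (a) is at most $2T^{T+2}/K$.

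We stop the games if (a) occurs. Until then the leaders are more than $4l$ apart, so their values involve disjoint sets of nodes of $M_J$.

(b) *Games I and II differ.* When a new leader $u$ appears, condition on everything except the value $U$ of $M_J$ at the node nearest to $u$. This value is still uniform. Both $G(u)$ and $G(S(u))$ are affine in $U$ with slope at least $1/3$, and they differ by at most $3\gamma l/2$. Their laws are thus uniform on intervals of length at least $l/(6K)$, and are at total variation distance $O(K\gamma)$. Hence the games can be coupled, with the same $J$ and $S$, so that all leader values agree except with probability $O(TK\gamma)$.

(c) *In game II, a threshold $t$ is within $\gamma l$ of the value of the corresponding leader, which has not been read before.* Before the first reading, every answer about this leader is "below". So the thresholds in question do not depend on its variable $U$. The probability of (c) is $O(T^2K\gamma)$.

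Call a leader *marked* if the closed interval of radius $\gamma^2l$ around it meets a selected slot. Such an interval meets at most two slots. Given $J$, game II is independent of $S$. Its leaders are therefore marked independently, each with probability at most $2/P$. Let $W$ be the number of distinct leaders read, up to and including the first marked one. Then a marked leader is read with probability at most $(2/P)EW$.

At a point belonging to an unmarked leader, $\Gamma$ is locally constant and equals its value at the leader. For a marked leader, the two values differ by less than $\gamma l$. So outside (a)–(c) the true procedure follows game II until a marked leader is read, and makes no hit earlier. It also makes at least $W$ readings. If $e$ is the total probability of (a)–(c), we obtain

$$\Pr(\text{hit})\le\frac2P\,E[\text{number of readings}]+(T+1)e .$$

Choose $K$, and then $\gamma$, so that $(T+1)e\le\eta$. ■

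CONSTRUCTION: Put

$$d=n-1,\quad m=d^2,\quad\mu=100\sqrt{\ln d},\quad P=\Big\lfloor\frac{\kappa\mu}{21\sqrt d}\Big\rfloor\ge4,\quad\eta=\min\Big\{\frac\delta{10},\frac1{2m}\Big\}.$$

Let $\sqrt d\,\omega,\zeta_1,\dots,\zeta_m$ be independent standard normal vectors in $R^d$, and let $b_i=\mu\omega+\zeta_i$. Independently, take copies $\Gamma_1,\dots,\Gamma_m$ of the function in Lemma 5. For $(y,z)\in R^d\times R$ define

$$\psi(y,z)=\max_{i\le m}\Gamma_i\big(z-\langle b_i,y\rangle/\mu\big)-z,\qquad f=\max\{3\varepsilon\psi,\,-4\delta\varepsilon\}.\tag{11}$$

We first run the method on $3\varepsilon\psi$, using an oracle that may tell more than the germ. Initially all indices are *closed*. At a trial point, put $u_i=z-\langle b_i,y\rangle/\mu$. The oracle reports those closed indices for which $\Gamma_i(u_i)$ is largest among the closed ones, together with $u_i$ and $\Gamma_i(u_i)$. If a reported $\Gamma_i$ is not locally constant at $u_i$, the oracle also reveals $b_i$ and all of $\Gamma_i$, and $i$ becomes *open*. These data determine the germ of $\psi$.

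Let $D$ be the number of indices opened in $T$ evaluations. Fix all randomness except $\Gamma_i$. Until $i$ opens, the run is a probing procedure for $\Gamma_i$, whose threshold is the largest value of the other closed indices. Almost surely each evaluation reports at most one index that stays closed. Summing the inequality of Lemma 5 over $i$, we get $ED\le(2/P)(T+ED)+1/2$, and so

$$ED\le4T/P+1 .\tag{12}$$

Let $\Pi$ consist of all the reports, the functions $\Gamma_i$ and the random choices of the method. Put $\bar\omega=E[\omega\,|\,\Pi]$.

**LEMMA 6.** *For an absolute constant $C$,*

$$E\|\bar\omega\|^2\le C\mu^2d^{-2}\,(T\ln d+d\,ED+1).\tag{13}$$

*Moreover, for every unit vector $e$ determined by $\Pi$ and every $t>0$,*

$$\Pr(\langle\omega-\bar\omega,e\rangle>t)\le\exp(-dt^2/2).\tag{14}$$

Proof. Fix the functions $\Gamma_i$ and the random choices of the method. Encode the discrete part of the reports as a word $w$. It lists each reported index, with a sign telling whether the index was opened, and has a separator after each evaluation. These words form a prefix-free set over $2m+1$ letters. The actual word has length $|w|\le2T+D$ almost surely. The remaining data are $k(w)\le T+dD$ linear measurements of individual vectors $b_i$.

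For a fixed word $w$, consider the *forced run*. It measures the indices named in $w$ whether or not they are the correct ones; on inconsistent data the method acts in some fixed way. This run is a sequence of adaptively chosen linear measurements. It coincides with the actual run when the actual word is $w$.

Given consistent measured values, the event that the actual word is $w$ is described by conditions $\Gamma_j(u_j)<\text{const}$. Each is a linear inequality on a single $b_j$, because $\Gamma_j$ is nondecreasing. Two consequences follow.

(i) Given $\Pi$, the vector $(\sqrt d\,\omega,\zeta_1,\dots,\zeta_m)$ has a standard normal law on an affine subspace, conditioned on a convex set.

(ii) Given $\Pi$ and $\omega$, the vectors $\zeta_i$ are independent.

A random vector $X$ with a law as in (i) satisfies $\Pr(\langle X-EX,e\rangle>t)\le\exp(-t^2/2)$ for every unit vector $e$. This is the concentration inequality for strongly log-concave measures (see [8]), and it proves (14).

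To prove (13), note that $\omega-(\mu/d)\sum_i\zeta_i$ is uncorrelated with every $b_j$, and hence independent of $\Pi$. Thus

$$\bar\omega=\frac\mu d\,E\Big[\sum_i\zeta_i\,\Big|\,\Pi\Big].$$

Put $\bar\zeta_i=E[\zeta_i\,|\,\Pi,\omega]$, and let $\zeta,\bar\zeta\in R^{md}$ be the concatenated vectors. By (ii), $E\langle\bar\zeta_i,\bar\zeta_j\rangle=E\langle\zeta_i,\zeta_j\rangle=0$ for $i\ne j$. Jensen's inequality gives

$$E\|\bar\omega\|^2\le(\mu/d)^2E\|\bar\zeta\|^2 .\tag{15}$$

Now condition on $\omega$, and regard $\bar\zeta$ as a function of the reports. Append to each forced run one more measurement of $\zeta$, in the direction $\bar\zeta$ computed from the reports of that run. Let $X_w$ be the squared norm of the projection of $\zeta$ on the span of all directions measured in the run. After successive orthogonalization, each new component is standard normal given the earlier ones. Hence $E\exp(X_w/4)\le2^{(k(w)+1)/2}$.

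Kraft's inequality states that $\sum_w(2m+1)^{-|w|}\le1$. So the actual, random word satisfies

$$E\big[\exp(X_w/4)\,2^{-(k(w)+1)/2}(2m+1)^{-|w|}\big]\le1,$$

and Jensen's inequality yields

$$EX_w\le2(Ek(w)+1)+4\ln(2m+1)\,E|w| .$$

Finally,

$$E\|\bar\zeta\|^2=E\langle\zeta,\bar\zeta\rangle\le E\big[\|\bar\zeta\|\sqrt{X_w}\big].$$

By the Cauchy–Schwarz inequality, $E\|\bar\zeta\|^2\le EX_w$. Together with (15), this proves (13). ■

**Proof of Theorem 2.** Let $\Omega$ be the event on which

$$0.9\le\|\omega\|\le1.1,\qquad\|\zeta_i\|\le2\sqrt d,\qquad|\langle\zeta_i,\omega\rangle|\le\mu/4\quad\text{for all }i,$$

$$\max_i\langle-\zeta_i,y\rangle\ge\|y\|/2\quad\text{for all }y\in R^d .\tag{16}$$

Its probability tends to one as $d\to\infty$. For the first line this follows from normal tail estimates. For (16), take a $1/(4\sqrt d)$-net of the unit sphere with at most $(9\sqrt d)^d$ points. At each net point the maximum is below 1 with probability at most $0.85^m$. Passing to the nearest net point loses at most $1/2$.

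On $\Omega$, and for large $d$, the function $\psi$ has Lipschitz constant at most

$$2P(2.1+2\sqrt d/\mu)+1\le7P\sqrt d/\mu .$$

Thus $f$ is $L$-Lipschitz. Also $f(0)\le3\varepsilon\eta$, so (2) holds with $\Delta=5\delta\varepsilon$.

We claim that on $\Omega$ no point $(y,z)$ with

$$\langle\omega,y\rangle\le\|y\|/(2\mu)\tag{17}$$

is $(\delta,\varepsilon)$-stationary. By (11) and (16), every $(y',z')$ within distance $\delta$ of such a point satisfies

$$\psi(y',z')\ge-\langle\omega,y'\rangle+\|y'\|/(2\mu)-\eta\ge-1.3\delta .$$

Hence $f=3\varepsilon\psi$ on a neighborhood of this ball.

Next, $\langle b_i,\omega\rangle/\mu\ge1/2$ for all $i$. Along the vector $v=(\omega,1/2)$, therefore, no argument of any $\Gamma_i$ increases, and $\psi$ decreases at a rate of at least $1/2$. Every $g\in\partial f((y,z),\delta)$ thus satisfies $\langle g,v\rangle\le-3\varepsilon/2$. Since $\|v\|\le1.25$, we get $\|g\|\ge1.2\varepsilon$. This proves the claim.

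It remains to show that the method rarely leaves the set (17). By (12) and (13),

$$E\|\bar\omega\|^2=O\Big(\mu^2\Big(\frac{T\ln d}{d^2}+\frac T{dP}+\frac1d\Big)\Big).$$

Under (10), with $c$ small and $n_0$ large, this is at most $1/(160\mu^2)$. So $\|\bar\omega\|\le1/(4\mu)$ with probability at least $0.9$.

Apply (14) with $t=1/(4\mu)$ to the normalized nonzero $y$-components of the trial points and of the output. All these points then satisfy (17) with probability at least

$$0.9-(T+1)\exp\big(-d/(32\mu^2)\big).$$

If $\Omega$ also occurs, the run on $f$ coincides with the run on $3\varepsilon\psi$, and its output is not $(\delta,\varepsilon)$-stationary. For large $n$ the failure probability conditional on $\Omega$ exceeds $2/3$. Some realization of $f$ therefore has the required property. ■

Theorems 1 and 2, with Markov's inequality applied to the running time, give the following.

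**COROLLARY.** *Let $n\ge n_0$, $\sqrt n\le L/\varepsilon\le n^{3/2}$ and $\Delta=5\delta\varepsilon$. The least number of evaluations with which a randomized method finds, for every $f$ satisfying (2), a $(\delta,\varepsilon)$-stationary point with probability at least $1/2$ lies between*

$$c\,\frac{\sqrt n\,L}{\varepsilon(\ln n)^3}\qquad\text{and}\qquad C\,\frac{\sqrt n\,L}{\varepsilon}\ln n ,$$

*where $c$ and $C$ are absolute constants. The upper bound is attained with $O(n)$ stored numbers.*
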